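# When ties increase the complexity of multi-level linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of optimistic multi-level linear programs with a fixed number of levels and a common bounded feasible region, for every way of limiting how many variables each player controls. If $\ell$ players move before the last player with no such limit, programs without ties are complete for level $\ell$ of the polynomial-time hierarchy. With ties allowed, they are complete for level $\ell+1$ if that player is followed by at least two players with at least three variables among them, and for level $\ell$ otherwise. We also settle the case in which uniqueness is assumed only along the optimal play.

## 1 Introduction

In an $(L+1)$-level linear program, players $L,L-1,\dots,0$ choose their variables in turn, each maximizing his own linear objective. Jeroslow [9] proved that comparing the optimal value with a given number is $\Sigma_L^p$-hard. Sugishita and Carvalho [14] proved that the problem lies in $\Sigma_L^p$, extending the bilevel result of Buchheim [5]. Blair [4] asked whether players with several optimal choices add to the difficulty. He answered no, by constructing $\Sigma_L^p$-hard programs whose optimal solution is unique at every level. We say that such programs have *unique play*.

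Every player in Blair's programs has many variables. One may try to improve his theorem by giving some players only a few. One may also ask for *tie-free* programs, in which the optimal choice is unique after every history. We determine how far both improvements can go. It turns out that the answer to Blair's question depends on the numbers of variables.

Fix $L$ and a *profile* $(d_L,\dots,d_0)$, where $d_j\in\{1,2,\dots,\infty\}$ bounds the number of variables of player $j$. Let player $r$ be the last to move among those with $d_j=\infty$, and let $\ell=L-r$. The profile is *critical* if
$$r\ge2\quad\text{and}\quad d_0+\dots+d_{r-1}\ge3 .$$
The problem is complete for the following classes, where P and $\Sigma_0^p$ just mean solvable in polynomial time.

| Profile | All programs | Unique play | Tie-free |
|---|---|---|---|
| not critical | $\Sigma_\ell^p$ | $\Sigma_\ell^p$ | $\Sigma_\ell^p$ |
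| $(\infty,1,m)$ with $2\le m<\infty$; $(\infty,2,1)$; $(\infty,1,1,1)$ | NP | P | P |
| any other critical profile | $\Sigma_{\ell+1}^p$ | $\Sigma_{\ell+1}^p$ | $\Sigma_\ell^p$ |

Thus ties are worth one level of the hierarchy for every critical profile. For example, three-level programs with three follower variables in all are NP-complete, but Blair's uniqueness hypothesis makes them polynomial. Like Blair, we assume that the constraints are common to all players. We also assume that they define a bounded set.

The closest earlier results concern two levels. Optimistic bilevel programs are polynomial when the follower has a fixed number of variables [7, 11]; see [6] for the parameterized version. They remain NP-hard when the leader has one variable [10, 13]. Ketkov and Prokopyev [10] show that *pessimistic* bilevel programs with coupling constraints are NP-hard with a fixed number of follower variables. We know of no earlier classification for more levels. From [13] we take the idea of letting a follower extract many bits from one real number.

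## 2 The Programs, and a Game at Level $K$ of the Hierarchy

A program consists of a nonempty polytope $P=\{z\mid Az\le b\}$ and objectives $c_L,\dots,c_0$, with rational data written in binary. Here $z=(z_L,\dots,z_0)$, and player $j$ controls $z_j$. His *history* is $z_{>j}=(z_L,\dots,z_{j+1})$. Put $R_{-1}=P$ and
$$R_j=\{z\in R_{j-1}\mid c_jz\ge c_jz'\text{ for all }z'\in R_{j-1}\text{ with }z'_{>j}=z_{>j}\}.\tag{1}$$
This is the usual optimistic convention. The points of $R_j$ with history $h$ are the *responses* to $h$, and form the set $R_j(h)$. The *value problem* asks, for a given rational $\alpha$, whether some $z\in R_{L-1}$ has $c_Lz\ge\alpha$.

The program is *tie-free* if $R_j(z_{>j})$ is a single point for all $j$ and all $z\in P$. It has *unique play* if some $z^*$ satisfies $R_j(z^*_{>j})=\{z^*\}$ for all $j$. Both are treated as promises: our reductions produce programs with the property, and our algorithms may assume it.

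Appending a final player whose only variable is fixed at 0 changes nothing. Also, if players $j$ and $j-1$ have the same objective and $R_{j-2}$ is closed, they act as a single player.

Our reductions start from the following problem.

> **THE REFUTATION GAME:** A formula $\varphi=C_1\,\&\dots\&\,C_N$ is given, each $C_i$ being a nonempty disjunction of literals. Its variables form $K$ blocks of size $n\ge1$, assigned in the order $K,\dots,1$. Let $W_0$ be $\neg\varphi$, and let $W_j$ say that some assignment to block $j$ makes $W_{j-1}$ false. Is $W_K$ true?

Written out, $W_K$ is $\exists\forall\cdots\exists\,\varphi$ for odd $K$ and $\exists\forall\cdots\forall\,\neg\varphi$ for even $K$. So the problem is $\Sigma_K^p$-complete [15, Theorem 4.1].

Theorems 4–6 convert this game and satisfiability into multi-level programs. Sections 5 and 6 give matching upper bounds, and Theorem 13 assembles the table.

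We will represent block $j$ by one number $x_j\in[0,1]$. Put $s_{K+1}=1$ and
$$u_{j0}=2x_j-s_{j+1},\qquad u_{ji}=2|u_{j,i-1}|-s_{j+1}\ \ (1\le i\le n),\qquad s_j=\max\{0,\ s_{j+1}-|u_{jn}|\}.\tag{2}$$
If $\lambda$ is the $i$th variable of block $j$, let
$$Y_\lambda=\max\{0,\,2^nu_{j,i-1}\},\qquad Y_{\neg\lambda}=\max\{0,\,-2^nu_{j,i-1}\}.\tag{3}$$
Note that $0\le s_j\le s_{j+1}$. Thus each choice sets the scale for the next one. When $s_{j+1}>0$, cut $[0,s_{j+1}]$ into $2^n$ equal intervals, called *teeth*.

**Lemma 1** *If $x_j\ge s_{j+1}$, then $s_j=0$. On each tooth, $s_j$ rises linearly from 0 to the value $s_{j+1}$ at the midpoint, and falls linearly back to 0. The teeth correspond bijectively to the assignments to block $j$. Inside a tooth, $Y_\lambda\ge s_j$ for the true literals of the block and $Y_\lambda=0$ for the false ones.*

Proof: Write $s=s_{j+1}$ and $u_i=u_{ji}$. If $x_j\ge s$, then all $u_i\ge s$, so $s_j=0$.

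Let $s>0$. The function $u_0$ maps $[0,s]$ affinely onto $[-s,s]$, and $u\mapsto2|u|-s$ maps each half of $[-s,s]$ affinely onto the whole. By induction, $u_n$ runs affinely between $-s$ and $s$ on each tooth. Moreover $u_0,\dots,u_{n-1}$ have constant nonzero signs inside a tooth, and each sign pattern occurs on exactly one tooth. Make the $i$th variable true when $u_{i-1}>0$.

Finally, $s-|u_{i+1}|$ is at most $2|u_i|$ and at most $2(s-|u_i|)$. Hence $s-|u_n|\le2^n|u_i|$ for all $i<n$. □

## 3 A tie-free LP in which all players but one have a single variable

Maxima, minima and absolute values can all be expressed using $\max\{0,\cdot\}$. So (2), (3), and any polynomial number of further such operations can be computed by a polynomial number of *gates*
$$\hat y_k=\max\{0,\ a_k(x,\hat y_1,\dots,\hat y_{k-1})\},\qquad 1\le k\le M .$$
The $a_k$ are affine, with integer coefficients of polynomial length. Let the integer $\gamma\ge1$ bound their absolute values. We arrange that each $s_j$ and $Y_\lambda$ in use is a gate.

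Introduce variables $y_k$ with the constraints
$$0\le y_k\le(K+1)(\gamma+1)^M,\qquad y_k\ge a_k(x,y_1,\dots,y_{k-1}).\tag{4}$$
In constraints and objectives, $s_j$ and $Y_\lambda$ denote the corresponding variables $y_k$. Let $\omega_k=(4\gamma+1)^{M-k}$ and $\Phi(y)=8\sum\omega_ky_k$. A general lemma on weights of this kind appears in [13]; we need an explicit estimate.

**Lemma 2** *For every $x$ in the unit cube, $\hat y$ satisfies (4). Every solution $y$ of (4) has $\Phi(y)-\Phi(\hat y)\ge4\|y-\hat y\|_1$.*

Proof: The quantity $1+K+\hat y_1+\dots+\hat y_k$ grows by a factor of at most $\gamma+1$ with each $k$. This gives the first claim.

Put $\delta_k=y_k-\hat y_k$. By (4), $\delta_k\ge-\gamma\sum_{i<k}|\delta_i|$, so
$$|\delta_k|\le\delta_k+2\gamma\sum_{i<k}|\delta_i| .$$
Multiply by $\omega_k$ and add. Since $\sum_{k>i}\omega_k\le\omega_i/(4\gamma)$, we get $\sum\omega_k\delta_k\ge\frac12\sum\omega_k|\delta_k|$. □

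The variables $x_K,x_{K-1},\dots$ will belong to the first players to move, one each. The objective of the owner of $x_j$ is
$$\max\ s_j-2s_{j-1}-x_j/2 .\tag{5}$$
He gains by choosing a tooth only if the next player will decline to choose one. We will show that
$$s_j=s_{j+1}\,[W_j],\tag{6}$$
where $[W]$ is 1 if $W$ is true and 0 otherwise. If $s_{j+1}>0$, all blocks above $j$ have assignments, so $W_j$ has a truth value. If $s_{j+1}=0$, the right side is read as 0.

**Lemma 3** *Let $k<K$. Suppose that, after every choice of $x_K,\dots,x_{k+1}$ in $[0,1]$, the remaining players have a response, and that all such responses satisfy $y=\hat y$ and (6) for $j=k$. Then for every $j>k$ and every history, the owner of $x_j$ has exactly one optimal choice, and all responses satisfy (6). The first player obtains more than $1/2$ if $W_K$ is true, and 0 otherwise. In optimal play $s_{K-1}=0$.*

Proof: We use induction on $j$. By (6) for $j-1$, the payoff from $x_j$ is $(1-2[W_{j-1}])s_j-x_j/2$.

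If $s_{j+1}=0$ or $W_j$ is false, this is at most $-x_j/2$. The unique optimum is then $x_j=0$, with $s_j=0$ and payoff 0.

Otherwise $W_{j-1}$ is false on some teeth, and outside them the payoff is at most 0. On each of them $s_j$ has slopes $\pm2^{n+1}$, so the payoff is largest exactly at the midpoint. There it equals $s_{j+1}-x_j/2>s_{j+1}/2$. The leftmost of these midpoints is the unique optimum, and it gives $s_j=s_{j+1}$.

In both cases $s_{j-1}=0$. □

**Theorem 4** *For $K\ge1$, the value problem is $\Sigma_K^p$-hard for tie-free programs of profile $(1,\dots,1,\infty)$ with $K$ ones.*

Proof: Use (2) and (3) for all blocks, and add the gate
$$s_0=\max\Bigl\{0,\ s_1-\min_i\max_{\lambda\in C_i}Y_\lambda\Bigr\}.$$
The constraints are (4) and $0\le x_j\le1$. Player $j\ge1$ controls $x_j$ and has objective (5). Player 0 controls $y$ and minimizes $\Phi$.

By Lemma 2, player 0 always has the unique response $\hat y$. If $s_1>0$, Lemma 1 gives $Y_\lambda\ge s_1$ for true literals and $Y_\lambda=0$ for false ones. Hence $s_0=s_1[W_0]$. Apply Lemma 3 with $k=0$, and take $\alpha=1/2$. □

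## 4 One more level of the hierarchy from three variables

We now let the player with many variables choose block 1 himself. The players after him will search for a clause that he has failed to satisfy. Their best choice jumps from one clause to another as the history varies, and they are tied where it jumps.

**Theorem 5** *For every critical profile, the value problem is $\Sigma_{\ell+1}^p$-hard. If $\ell\ge1$, this holds for programs with unique play. If $\ell=0$, it holds with integer data of polynomial magnitude.*

Proof: Take $K=\ell+1$. The first $\ell$ players own $x_K,\dots,x_2\in[0,1]$ and have objectives (5). We use gates only for blocks $K,\dots,2$. If $K=1$, there are no gates and $s_2=1$.

Player $r$ controls $y$, a variable $s_1$, and a variable $p_\lambda$ for each literal. Three further variables $t,w,e$ belong to later players. With $T_i=2it-i^2s_1$, the constraints are (4) and
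$$\begin{array}{ll}
0\le s_1\le s_2 & s_1\le t\le Ns_1\\
p_\lambda\ge0,\quad p_\lambda+p_{\neg\lambda}\le s_1 & T_i\le e\le(N^2+1)s_1\quad(1\le i\le N)\\
p_\lambda\le Y_\lambda\quad(\lambda\text{ not in block }1)\qquad & T_i+p_\lambda\le w\le(N^2+1)s_1\quad(1\le i\le N,\ \lambda\in C_i).
\end{array}\tag{7}$$
Since $T_i\le N^2s_1$, every $t\in[s_1,Ns_1]$ is feasible.

Divide the last three variables among consecutive players as $(t\mid w,e)$, $(t,w\mid e)$ or $(t\mid w\mid e)$. After appending idle players, one of these fits any critical profile. The owner of $t$ maximizes $e-w$. Each later player minimizes the sum of his own variables. The objective of player $r$ is
$$\max\ 3(w-e)-2s_1-\Phi(y).\tag{8}$$

Let $g_i=\max_{\lambda\in C_i}p_\lambda$ and $g=\min_ig_i$, so that $0\le g_i\le s_1$. In all three divisions, the responses have
$$e=\max_iT_i,\qquad w=\max_i(T_i+g_i).$$
Thus $w-e\ge g$ for every $t$. At $t=is_1$ we have $T_k=T_i-(i-k)^2s_1$, so $w-e=g_i$. Therefore responses exist, and all of them have $w-e=g$.

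Now consider player $r$. Let $\hat s_2$ be the true value of the gate $s_2$, let $V=\hat s_2[W_1]$, and let $\delta=\|y-\hat y\|_1$. He can achieve $3g-2s_1=V$ with $y=\hat y$. If $V=0$, he takes $s_1=0$. Otherwise he takes $s_1=\hat s_2$, extends the given assignments to one that satisfies $\varphi$, and puts $p_\lambda=s_1$ for true literals and $p_\lambda=0$ for false ones. This is feasible by Lemma 1.

To bound what he can achieve, first suppose $V=\hat s_2$. Then
$$3g-2s_1\le s_1\le V+\delta.\tag{9}$$
Otherwise $\hat s_2>0$, $W_1$ is false and $V=0$. Assign block 1 so that every literal with $p_\lambda>s_1/2$ is true. Some clause is then false. Its literals from block 1 have $p_\lambda\le s_1/2$, and its other literals have $p_\lambda\le Y_\lambda\le\delta$. Hence $g\le s_1/2+\delta$, and
$$3g-2s_1\le3\delta-s_1/2.\tag{10}$$
By Lemma 2, departing from $\hat y$ costs him at least $4\delta$. So his optimum is attained, and every optimal choice has $\delta=0$ and $3g-2s_1=V$. Then (9) or (10) gives $s_1=V$. This is (6) for $j=1$.

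If $K=1$, the optimal value is $[W_1]$ and the data are $O(N^2)$. If $K\ge2$, Lemma 3 applies with $k=1$. In either case the value is at least $1/2$ exactly when $W_K$ is true.

For $K\ge2$, Lemma 3 also shows that the $x_j$ are unique and that $s_1\le s_{K-1}=0$ in optimal play. Then (7) forces $p=0$ and $t=w=e=0$, while $y=\hat y$. So the play is unique. □

When $\ell=0$, this construction has ties on the optimal play. A fourth variable removes them.

**Theorem 6** *Suppose $\ell=0$ and the profile is critical, but is not $(\infty,1,m)$, $(\infty,2,1)$ or $(\infty,1,1,1)$. Then the value problem is NP-hard for programs with unique play.*

Proof: Take a formula in conjunctive normal form with variables $\xi_2,\dots,\xi_n$. Add the literal $\neg\xi_1$ to every clause, and add the clauses $\xi_i\vee\neg\xi_i$ for $1\le i\le n$. The all-false extension of $\xi_1=F$ satisfies the result $C_1\,\&\dots\&\,C_N$. Deciding whether some satisfying assignment makes $\xi_1$ true is NP-hard.

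The leader controls $p_\lambda\ge0$ with $p_\lambda+p_{\neg\lambda}=1$, and maximizes $\sum2^{-i}p_{\xi_i}-6(e-w)$. With $T_i=2it-i^2\sigma$, the other constraints are
$$0\le\sigma\le1,\qquad \sigma\le t\le N\sigma,\qquad T_i\le e\le N^2,\qquad T_i+p_\lambda-1\le w\le N^2\quad(\lambda\in C_i).$$
Cut the list $\sigma,t,w,e$ into consecutive groups, with $t$ and $e$ in different groups. The possible group sizes are $(2,2)$, $(3,1)$, $(2,1,1)$, $(1,2,1)$, $(1,1,2)$ and $(1,1,1,1)$. After appending idle players, one of these fits the profile. The owners of $\sigma$ and $t$ maximize $e-w-\sigma/2$. The others minimize the sum of their own variables.

Define $g_i$ and $g$ as before, and let $\delta=1-g$. Responses have $e=\max T_i$ and $w=\max(T_i+g_i-1)$. If $\delta=0$, then $p$ is a satisfying assignment and $e=w$. In that case the only response is $\sigma=t=w=e=0$, and it is unique at each level.

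If $\delta>0$, choose $i$ with $g_i=g$. Taking $\sigma=\delta$ and $t=i\delta$ gives $e-w=\delta$. So every response has $e-w\ge\delta/2$, which costs the leader at least $3\delta$. For $\delta\ge1/2$ his payoff is negative, which is worse than the all-false assignment. For $0<\delta<1/2$, rounding $p$ gives a satisfying assignment and changes $\sum2^{-i}p_{\xi_i}$ by at most $\delta$, so rounding is strictly better.

The unique optimum is therefore the lexicographically largest satisfying assignment. Its value is at least $1/2$ exactly when it makes $\xi_1$ true. □

## 5 Programs that are no harder than level $\ell$

A *linear formula* is a first-order formula over the reals whose atoms are rational linear inequalities. We use Sontag's theorem [12]: for fixed $k\ge1$, the truth of prenex linear sentences with $k$ alternating quantifier blocks, the first existential, can be decided in $\Sigma_k^p$.

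**Lemma 7** *A quantifier-free linear formula for $R_{r-1}$ can be computed in polynomial time. The value problem is in $\Sigma_{\ell+1}^p$. If all $d_j$ are finite, it is in P.*

Proof: One quantified variable can be eliminated in polynomial time, as in [8]. Solve each inequality containing it for that variable, and try all averages of two resulting terms and each term plus or minus 1. Unfolding (1) up to $R_{r-1}$ involves a bounded number of quantified variables. This proves the first and last claims.

By (1), a $\Pi_k$ formula for $R_{j-1}$ gives a $\Pi_{k+1}$ formula for $R_j$. Hence $R_{L-1}$ has a $\Pi_\ell$ formula, and the value problem is a $\Sigma_{\ell+1}$ sentence. □

Call a set associated with the program *listable* if we can compute, in polynomial time, a list of polytopes whose union it is. The intersection of a bounded number of listable sets is listable. By Fourier–Motzkin elimination, so is a projection that removes a bounded number of variables.

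**Lemma 8** *If $R_{r-1}$ is listable, the value problem is in $\Sigma_\ell^p$.*

Proof: For $\ell=0$, solve one LP for each polytope in the list.

Let $\ell\ge1$. A point $z\in R_{r-1}$ is in $R_r$ if and only if, for each polytope in the list, the slice over $h=z_{>r}$ is empty or has $c_r$-maximum at most $c_rz$. Write the slice as $Gv\le q(h)$, with $q$ affine. A feasible $v$ maximizes a linear function $cv$ over it exactly when
$$\exists\mu\ge0:\quad\mu G=c,\quad\text{and for each }i,\ \ \mu_i=0\text{ or }G_iv=q_i(h).$$
This is an existential linear formula. The slice is empty exactly when the LP $\min\{\eta\mid Gv-\eta\mathbf 1\le q(h),\ \eta\ge0\}$ has an optimal solution with $\eta>0$. That is expressed in the same way.

So $R_r$ has a $\Sigma_1$ formula, which settles $\ell=1$. It also has a $\Pi_1$ formula, by Lemma 7. Using both in (1) gives a $\Pi_1$ formula for $R_{r+1}$. Thus for $\ell\ge2$, $R_{L-1}$ has a $\Pi_{\ell-1}$ formula. □

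For a set $J$ of rows, let $F_J$ be the face of $P$ on which they are tight. Select $D$ of the variables and a sequence $f=(f_1,\dots,f_k)$ of linear functions. The *lexicographic set* of $f$ consists of the points of $P$ that maximize $f$ lexicographically when only the selected variables may change. The next lemma is the enumeration argument of [7, 11], in the form we need.

**Lemma 9** *A lexicographic set is a union of faces $F_J$ with $|J|\le D$. For bounded $D$ it is listable.*

Proof: Let $H\subset\mathbb R^D$ be the convex set of directions $v$ with $f(v)$ lexicographically positive. A point is optimal exactly when $H$ misses the intersection of the half-spaces $A_iv\le0$, taken over its tight rows. These half-spaces all contain 0. By Helly's theorem, the point is optimal exactly when some set $J$ of at most $D$ of its tight rows already excludes $H$. Whether $J$ excludes $H$ does not depend on the point, and can be tested by linear programming. □

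When player 0 has a single variable $y$, he is either indifferent to it or, after a change of sign, minimizes it. We then write $\beta$ for the coefficient of $y$ in $c_1$.

**Lemma 10** *Suppose $d_0=1$ and $d_1<\infty$. Then $R_1$ is listable if player 0 is indifferent, if $\beta\le0$, or if $d_1=1$.*

Proof: By Lemma 9, $R_0$ is listable. In the first two cases, the maximum of $c_1$ over the variables of players 1 and 0 is attained in $R_0$. So $R_1$ is the intersection of $R_0$ with the lexicographic set of $c_1$ in those variables.

There remains the case in which player 0 minimizes $y$, $\beta>0$, and player 1 has one variable $q$. For a fixed history of player 1, $R_0$ is the lower boundary of a polygon. Along it $c_1$ is a convex function of $q$, so it is largest at an endpoint. The endpoints $z^\pm$ form the lexicographic sets of $(\pm q,-y)$. Thus $z\in R_1$ exactly when $z\in R_0$ and $c_1z\ge c_1z^\pm$, where $z^\pm$ have the same history as $z$. Eliminate the four extra coordinates. □

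We turn to tie-free programs. Results on the facial structure of multi-level programs go back to Bard [1] and Benson [2]. We prove the statement that we use.

**Theorem 11** *In a tie-free program, every $R_j$ is a union of faces of $P$, and $R_{r-1}$ is listable.*

Proof: Let $X_j$ be the polytope of histories at level $j$, and let $\rho_j(h)$ be the unique response to $h\in X_j$. We show by induction that $\rho_j$ is continuous and $R_j$ is a union of faces. For $j=-1$, take $\rho_{-1}$ to be the identity on $P$.

Player $j$ maximizes the continuous function $c_j\rho_{j-1}$ over a slice of the polytope $X_{j-1}$. The slice depends continuously on $h$. Since the maximizer is unique, it is continuous in $h$ by the maximum theorem [3]. In particular $R_j$ is closed.

Let $z\in R_j$ lie in the relative interior of a face $F$. Then $F\subset R_{j-1}$. Let $z'\in F$ be close to $z$, and write $\rho_j(z'_{>j})=z'+v$. Then $v_{>j}=0$ and $c_jv\ge0$, and $v$ is small by continuity.

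The point $z+v$ is feasible and has the same tight rows as $z'+v$. As $R_{j-1}$ is a union of faces, $z+v\in R_{j-1}$. Uniqueness of the response $z$ now forces $v=0$, so $z'\in R_j$. Thus $R_j$ is both open and closed in the relative interior of $F$, and hence contains $F$. This completes the induction.

Let $D$ be the number of variables of players $r-1,\dots,0$. The set $R_{r-1}$ projects bijectively onto $X=X_{r-1}$. Faces of dimension less than $\dim X$ have nowhere dense projections in $X$. So the faces $F\subset R_{r-1}$ of dimension $\dim X$ have projections covering $X$, and therefore cover $R_{r-1}$.

Such an $F$ projects injectively. Hence its tight rows include a set $J$ of $D$ rows that are linearly independent on the last $D$ variables. Then $F_J\supset F$ also projects injectively into $X$, so $F_J=F$ by comparing dimensions.

To list $R_{r-1}$, go through all $J$ with $|J|=D$ and $F_J\ne\emptyset$. Compute a relative interior point of $F_J$, and keep $F_J$ if the formula of Lemma 7 shows that this point is in $R_{r-1}$. □

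## 6 Programs in which unique play is enough

For the critical profiles omitted from Theorem 6, the sets $R_j$ need not be unions of faces. However, a suitable face can still be found near the optimal play.

**Theorem 12** *For the profiles $(\infty,1,m)$ with $m$ fixed, $(\infty,2,1)$ and $(\infty,1,1,1)$, programs with unique play can be solved in polynomial time.*

Proof: We first reduce to two cases. In both, player $L-1$ has a single variable $t$.

1. $R_{L-2}$ is the lexicographic set of some $f$ in the variables after $t$.
2. The followers' variables are $t,q,y$, one each. Player 0 minimizes $y$, and $\beta>0$.

The profile $(\infty,1,m)$ falls under case 1.

For $(\infty,2,1)$, Lemmas 10 and 8 apply unless player 0 minimizes $y$ and $\beta>0$. In that event, split player 1 into two players with the same objective. This preserves unique play and gives case 2.

For $(\infty,1,1,1)$, we have case 1 with $f=(c_1)$ if player 0 is indifferent or $\beta<0$. Otherwise $\beta>0$ gives case 2, so let $\beta=0$. If $c_1$ involves $q$, we have case 1 with $f=(c_1,-y)$. If it does not, then $R_1=R_0$. Giving $q$ to player 2 then yields the profile $(\infty,2,1)$, still with unique play.

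Let $z^*$ be the optimal play, and let $I$ be its set of tight rows. We will find $B\subset I$, of bounded size, such that
$$\text{every }z\in F_B\text{ sufficiently close to }z^*\text{ belongs to }R_{L-1}.\tag{11}$$
This suffices. By (11), $z^*$ is a strict local maximizer of $c_L$ on the convex set $F_B$, so it is the only maximizer. We can therefore maximize $c_L$ on $F_B$ for every $B$ of bounded size, and discard the solutions outside $R_{L-1}$ using Lemma 7. The best remaining solution is $z^*$.

Below, $v$ is a vector whose leader components are zero, and $\Gamma=\{v\mid A_Iv\le0\}$. "Small" refers to a bound independent of $z$. If $z\in P$ is close to $z^*$ and $v\in\Gamma$ is small, then $z+v\in P$. We need two observations.

(a) *Suppose $R_{j-1}$ is closed, and $z\in R_{j-1}$ is close enough to $z^*$. To show $z\in R_j$, it suffices to show $c_jv\le0$ for all small $v$ with $v_{>j}=0$ and $z+v\in R_{j-1}$.* Otherwise, a limit of improving points that stay away from $z^*$ would be a second point of $R_j(z^*_{>j})$.

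(b) *Let $S\subset P$ be a finite union of polytopes that meets every nonempty slice of $P$ with $(z_L,t)$ fixed, and meets the slice through $z^*$ only in $z^*$. Let $\tau=\pm1$ be the $t$-component of some vector of $\Gamma$. Then one of the polytopes contains $z^*+\kappa v_\tau$ for all small $\kappa\ge0$, where $v_\tau\in\Gamma$ has $t$-component $\tau$.* Indeed, points of $S$ over $(z^*_L,t^*+\kappa\tau)$ tend to $z^*$ as $\kappa\to0$. One polytope contains a sequence of them, and so contains a segment from $z^*$ to one of them. We also put $v_0=0$.

*Case 1.* Let $S\subset R_{L-2}$ be the lexicographic set of $(f,c_{L-1})$ in the variables after $t$. Write it as a union of faces by Lemma 9, and apply (b).

For each $\tau\in\{0,1,-1\}$ for which $v_\tau$ exists, choose one of these faces $F_J$ containing the segment $z^*+\kappa v_\tau$, and put $J$ into $B$. For any other $\tau$, the rows $I$ imply that $\tau$ times the $t$-component of $v$ is at most 0. By Carathéodory's theorem, a bounded number of them already imply this, and we put those into $B$.

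Let $z\in F_B$ be close to $z^*$. Then $z+\kappa v_\tau\in S$ for small $\kappa\ge0$, and in particular $z\in R_{L-2}$. Suppose $z+v\in R_{L-2}$, where $v$ is small with $t$-component $\kappa\tau$. (Take $\tau=0$ if that component is zero.) The choice of $B$ ensures that $v_\tau$ exists, and
$$c_{L-1}v\le\kappa\,c_{L-1}v_\tau\le0 .$$
The first inequality holds by the definition of $S$, and the second because $z^*\in R_{L-1}$. Now (a) gives (11).

*Case 2.* Apply (b) to $S=R_1$, using Lemma 10. The projection $\Delta$ of $\Gamma$ on the $(t,q)$-plane is an intersection of at most four half-planes. Each of them is implied by at most three rows of $I$, which we put into $B$.

For each $v_\tau$, including $v_0$, some row of $I$ with a negative $y$-coefficient is tight along $z^*+\kappa v_\tau$, because $y$ is minimal there. Put these rows into $B$ as well.

Let $z\in F_B$ be close to $z^*$. The last rows ensure that $z+\kappa v_\tau\in R_0$ for small $\kappa\ge0$. In particular $z\in R_0$.

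Suppose $z+v\in R_0$, where $v$ is small with $t$-component $\kappa\tau$. The projection of $v$ lies in $\Delta$, so $v_\tau$ exists. Let $v'$ be the vector of $\Gamma$ with that projection and least $y$-component. It is small, being a piecewise linear homogeneous function of the projection. Hence $z^*+v'\in R_0$ and $z+v'\in P$. So the $y$-component of $v$ is at most that of $v'$. Since $\beta>0$ and $z^*+\kappa v_\tau\in R_1$,
$$c_1v\le c_1v'\le\kappa\,c_1v_\tau .\tag{12}$$
Taking $\tau=0$ and using (a), we get $z\in R_1$.

If moreover $z+v\in R_1$, comparison with $z+\kappa v_\tau\in R_0$ gives equality throughout (12). Then $v=v'$ and $z^*+v\in R_1$, so $c_2v\le0$. Since $R_1$ is closed, (a) gives $z\in R_2$. This is (11). □

## 7 The classification

**Theorem 13** *Fix a profile with at least one infinite entry, and consider the value problem for the programs of Section 2.*

1. *For tie-free programs, it is $\Sigma_\ell^p$-complete.*
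2. *For all programs, it is $\Sigma_{\ell+1}^p$-complete if the profile is critical, and $\Sigma_\ell^p$-complete otherwise.*
3. *For programs with unique play, it is in P for the profiles $(\infty,1,m)$ with $m<\infty$, $(\infty,2,1)$ and $(\infty,1,1,1)$. For every other profile, its complexity is as in part 2.*

Proof: For $\ell\ge1$, Theorem 4 with $r$ idle players appended gives $\Sigma_\ell^p$-hardness in all three settings. Theorem 11 and Lemma 8 complete part 1.

If the profile is not critical, then $r\le1$, or $r=2$ and $d_1=d_0=1$. So $R_{r-1}$ is $P$ itself or is listable by Lemma 9 or 10, and Lemma 8 applies.

For critical profiles, the upper bounds are Lemma 7 and Theorem 12. The lower bounds are Theorems 5 and 6. □

Blair's programs have $r=0$, where all three settings agree. By Theorem 4, his result survives with no ties at all and with one variable for each player except the last. The following consequences show where it stops.

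**Corollary 14**

1. *For three-level programs whose two followers have three variables in all, the value problem is strongly NP-complete. It is in P if the play is unique, or if the followers have only two variables in all.*
2. *Fix a critical profile. Unless $\Sigma_\ell^p=\Sigma_{\ell+1}^p$, no polynomial-time transformation turns every instance of that profile into a tie-free instance of that profile with the same answer.*

Proof: The first part is Theorems 5 and 13 for the profiles $(\infty,2,1)$, $(\infty,1,2)$ and $(\infty,1,1)$. A transformation as in the second part would reduce a $\Sigma_{\ell+1}^p$-complete problem to one in $\Sigma_\ell^p$. □

## References

[1] J. Bard. An investigation of the linear three level programming problem. *IEEE Transactions on Systems, Man, and Cybernetics* 14 (1984) 711–717.

[2] H. Benson. On the structure and properties of a linear multilevel programming problem. *Journal of Optimization Theory and Applications* 60 (1989) 353–373.

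[3] C. Berge. *Topological Spaces.* Oliver and Boyd, Edinburgh, 1963.

[4] C. Blair. The computational complexity of multi-level linear programs. BEBR Faculty Working Paper 89-1599, University of Illinois, 1989.

[5] C. Buchheim. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. *Operations Research Letters* 51 (2023) 618–622.

[6] C. Buchheim and L. Duer. Parameterized complexity of bilevel linear optimization. arXiv:2612.28938.

[7] X. Deng. Complexity issues in bilevel linear programming. In *Multilevel Optimization: Algorithms and Applications*, Kluwer, 1998, 149–164.

[8] J. Ferrante and C. Rackoff. A decision procedure for the first order theory of real addition with order. *SIAM Journal on Computing* 4 (1975) 69–76.

[9] R. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Mathematical Programming* 32 (1985) 146–164.

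[10] S. Ketkov and O. Prokopyev. On the complexity of bilevel linear and quadratic programs in fixed dimensions. Preprint, 2025.

[11] Y.-H. Liu and T. Spencer. Solving a bilevel linear program when the inner decision maker controls few variables. *European Journal of Operational Research* 81 (1995) 644–651.

[12] E. Sontag. Real addition and the polynomial hierarchy. *Information Processing Letters* 20 (1985) 115–120.

[13] N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

[14] N. Sugishita and M. Carvalho. Decision problems in multilevel linear programming. arXiv:2605.04929.

[15] L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3 (1977) 1–22.
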